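# Learning sparse conditional distributions from distributed data: The limits of divide-and-conquer

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $N$ observations on $p$ covariates are stored on machines holding $m$ observations each, and that the conditional distribution of the response depends on at most $s$ covariates. This paper determines, up to logarithmic factors, the weakest signal at which these covariates can be identified when the machines exchange $B$ bits. For a reproducing kernel Hilbert space (RKHS) of smoothness $r$, the answer is the centralized rate with $N$ replaced by $\min\{N,\max\{m,\,B/p,\,(mB/p^s)^{2r/(2r+s)}\}\}$. The lower bound covers every interactive protocol, and the upper bound allows an unknown dependent design. In particular, when $m\le p^{s-1}$ or $B\le p^s$, no protocol improves on the better of using one machine and transmitting raw observations. The main tool is an inequality that bounds the value of a bit by the typical size of a gradient outer product of likelihood ratios. It also gives nearly tight bounds for detecting correlations and memory bounds for streaming data.

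**MSC2020 subject classifications:** Primary 62G08, 62C20; secondary 68Q11.

**Keywords and phrases:** Communication constraints, conditional distribution, divide-and-conquer, minimax rate, RKHS, sparse learning.

## 1. Introduction

Estimating a conditional distribution in high dimensions usually begins with finding the few covariates on which it depends. Chen, He and Wang [7] do so by fitting kernel quantile regressions and thresholding the norms of their gradients. Two features make their proposal attractive. It does not ask an informative covariate to have a marginal effect, and it has a divide-and-conquer version in which each machine sends only $p$ numbers. They give no theory for this version and leave better distributed schemes as future work.

For sparse linear models, $p$ numbers per machine do attain the centralized rate once the local samples are large enough [15]. Whether any scheme can do this without a model is the question studied here. We show that none can, and we find the best attainable rate for every communication budget. It is governed by the effective sample size

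$$n_*=\min\Big\{N,\ \max\Big\{m,\ \frac Bp,\ \Big(\frac{mB}{p^s}\Big)^{\frac{2r}{2r+s}}\Big\}\Big\}.\tag{1.1}$$

The three terms in the maximum correspond to using one machine, sending raw observations, and sending a table of local moments for every set of $s$ covariates.

The paper makes four contributions. (i) It proves that (1.1) determines the minimax rate for all $N,m,p$ and $B$, up to logarithmic factors. (ii) It shows that over a wide range of budgets the machines together improve on a single one by at most a constant factor. Thus the two features of [7] mentioned above cannot be combined with efficient use of the data. (iii) It gives a general information inequality for interactive protocols that remains sharp when a message is long enough to hold many observations. (iv) It applies this inequality to streaming selection and correlation detection.

### 1.1. Related works

Without communication constraints, nonparametric variable selection is studied in [8]. Divide-and-conquer kernel regression is analyzed in [21]. Minimax rates under a bit budget are known for nonparametric estimation [17, 22] and testing [18] when the relevant coordinates are given. For sparse means and linear models, lower bounds are given in [5] and protocols with sublinear communication in [3]. General lower bound methods based on sub-Gaussian scores appear in [1, 4].

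The closest result is due to Dagan and Shamir [9]. They prove that finding a correlated pair among $p$ variables takes about $p^2$ bits, provided that the correlation is polynomially small in $p$ and the local samples are polynomially large. In that regime tables are cheaper than raw data. We also cover the opposite regime, together with all interaction orders and nonparametric smoothness. Related resource bounds are known for tensor estimation [11] and for parities in one pass [14, 12]. The latter allow very long streams, but their memory bounds grow as $\rho^{-1}$ in the bias $\rho$, whereas storing the data costs order $\rho^{-2}$.

Our proofs borrow several devices. We pass from one machine to many by Jayram's Hellinger argument [13], as in [5]. The paper [5] also derives a data processing inequality from a uniform Lipschitz bound. We need a bound on the typical gradient instead, and obtain it through the Gaussian rotation of Maurey and Pisier [16]. The upper bound uses a Brownian transformation, as in [19], and a tournament in the spirit of [10]. The random bump construction and the quadratic test in Theorem 5 are classical in nonparametric testing; see [18] and its references.

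### 1.2. Paper organization

Section 2 sets up the problem. Section 3 describes the selection procedure, and Section 4 gives its cost and tuning. Section 5 states the main results, Section 6 gives two applications, and Section 7 concludes. All proofs are in the Appendix.

## 2. Motivation and background

### 2.1. Motivation

Let $\mathbf x\in[0,1]^p$. After an increasing transformation we may take $y\in[0,1]$. Write $F_t(\mathbf x)=P(y\le t\mid\mathbf x)$. The effect of $x_l$ is measured by either of

$$g_l=\sup_{\mathbf x}\Big(\int_0^1(\partial_lF_t(\mathbf x))^2dt\Big)^{1/2},\qquad \bar g_l=\Big(\int_0^1E(\partial_lF_t(\mathbf x))^2dt\Big)^{1/2},$$

and the active set is $\mathcal A^*=\{l:g_l>0\}$.

To see the difficulty, let $\mathbf x$ be uniform and let $y$ have conditional density

$$1+a\cos(\pi y)\prod_{l\in S}(2x_l-1),\qquad |S|=s.\tag{2.1}$$

About $a^{-2}\log p$ observations identify $S$. A machine with far fewer cannot tell which of its $\binom ps$ empirical interactions are worth reporting. It can send all of them, or it can send its data. We shall prove that nothing is substantially cheaper.

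Throughout, $s\ge1$, $r$ and $R\ge2$ are fixed, $p\ge2s$, and $\kappa=\log(2pN)$. Positive constants $c,C$ depend only on $s,r,R$ and may change from line to line.

### 2.2. Reproducing kernel

For an integer $r>s/2+1$, let $\mathcal H_K$ be the Sobolev space on $[0,1]^s$ with $\|f\|_K^2=\sum_{|\nu|\le r}\|\partial^\nu f\|_2^2$. Up to equivalence of norms it is the RKHS of a Matérn kernel. We write $r=\infty$ for the analytic RKHS with

$$\|f\|_K^2=\sum_\nu (R^{|\nu|}\nu!)^{-2}\|\partial^\nu f\|_2^2,$$

which contains the polynomials and every Gaussian RKHS. In both cases $f\mapsto\partial_lf(\mathbf x)$ is a bounded functional, uniformly in $\mathbf x$. For $r=\infty$, exponents such as that in (1.1) are read as limits.

For a set $S$ of $s$ indices, cut each coordinate in $S$ into $q$ equal intervals. This gives $D=q^s$ cells. Let $\mathcal V(S)$ consist of the functions of $\mathbf x_S$ that are polynomials of degree less than $k$ in each variable on each cell. Its basis $\Psi(S)$ consists of products of Legendre polynomials rescaled to one cell, so that $|\psi|\le1$.

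For every $f$ with $\|f\|_K\le1$ there is $f^\circ\in\mathcal V(S)$ such that

$$\|f-f^\circ\|_\infty+q^{-1}\max_l\|\partial_l(f-f^\circ)\|_\infty\le C\,e(q,k),\tag{2.2}$$

where derivatives are taken within cells. For $k=r<\infty$ we have $e(q,k)=q^{s/2-r}$, by the Bramble–Hilbert lemma and Sobolev embedding [6]. For $r=\infty$ and $q=1$ we have $e(q,k)=e^{-ck}$, by Chebyshev approximation of analytic functions. We write $\Gamma$ for a quantity bounded by $Ck^C$, which may also change from line to line.

### 2.3. Communication protocols

There are $J$ machines with $m$ i.i.d. observations each, and $N=Jm$. The machines write a total of $B$ bits on a common board and may use public and private randomness. The board and the public randomness determine who writes next, and they also determine the final output $\widehat{\mathcal A}$. Neither computation nor the number of rounds is restricted.

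Upper bounds assume $B\ge b_0=s\lceil\log_2(p+1)\rceil$, so that the answer can be written down. Lower bounds do not use this assumption.

## 3. Methodology

### 3.1. Sparsity learning

The procedure uses two blocks of $n$ observations and two thresholds $v_1,v_2$.

1. **Transform.** Draw a public Brownian motion $W$. Replace $y$ by $z=(W(1)-W(y))/C_W$, truncated to $[-1,1]$, where $C_W$ is a large constant.
2. **Fit.** For every $S$ of size $s$, compute from the first block the least squares fit $\widehat f_S\in\mathcal V(S)$ of $z$. Put $\widehat f_S=0$ if the fit is not unique or has a coefficient exceeding $\Gamma$ in absolute value.
3. **Compare.** Run a knockout tournament among the sets. In a match $(S,S')$, the set $S$ wins if the second-block mean of $(z-\widehat f_S)\psi$ is at most $v_1$ in absolute value for every $\psi\in\Psi(S')$. Otherwise $S'$ wins.
4. **Threshold.** If $\widehat S$ is the champion, return $\widehat{\mathcal A}=\{l\in\widehat S:\|\partial_l\widehat f_{\widehat S}\|_\infty>v_2\}$.

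The first step reduces the conditional distribution to one regression function. The tournament handles dependent covariates without tabulating $2s$ of them jointly.

### 3.2. Distributed computing

The data enter only through sample means, so the procedure has three implementations.

- **(I) One machine.** If $2n\le m$, the first machine runs the procedure and writes the answer.
- **(II) Raw data.** The machines write $2n$ rounded observations.
- **(III) Tables.** For each required mean, the machines holding the relevant block write their rounded local means.

## 4. Computational issues

### 4.1. Communication cost

We shall take $n=\lceil\Gamma\kappa D/a^2\rceil$ for an accuracy $a\le1$, with $2n\le N$ and $k\le C\kappa$. Each mean is needed to precision $a/(\Gamma D)$, for which $C\kappa$ bits suffice.

In (II), a covariate is sent as its exact interval index and its rounded position in that interval. Given the indices, every averaged function is $\Gamma$-Lipschitz in the positions and in $z$. Hence $C\kappa$ bits per entry again suffice.

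In (III), at most $\Gamma p^sD$ means are requested, and a block of consecutive observations meets at most $n/m+2$ machines. The three costs are therefore at most

$$b_0,\qquad C\kappa np,\qquad \Gamma\kappa p^sD(n/m+1).\tag{4.1}$$

### 4.2. Tuning procedure

For finite $r$, take $k=r$, $q=\lfloor(cn_*/\kappa^2)^{1/(2r)}\rfloor$ and $a=q^{s/2-r}$. For $r=\infty$, take $q=1$, $k=\lceil C\kappa\rceil$ and $a=C\kappa^Cn_*^{-1/2}$. The thresholds have the form $v_1=\Gamma a/D$ and $v_2=\Gamma aq$. None of these choices uses the signal strength or the design density.

## 5. Theoretical results

We work under the following conditions.

**Condition 1.** All the $F_t$ are functions of the same $s$ coordinates, $t\mapsto F_t$ is a measurable map into $\mathcal H_K$, and $\int_0^1\|F_t\|_K^2dt\le R^2$.

**Condition 2.** Any $2s$ covariates have a joint density with values in $[1/R,R]$.

**Condition 3.** We have $g_l\ge\delta$ for every $l\in\mathcal A^*$.

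Condition 2 makes $\mathcal A^*$ identifiable. Condition 3 concerns the joint effect of a covariate, and no marginal effect is assumed.

**Theorem 1.** *Suppose that Conditions 1–3 hold and $e(q,k)\le a\le1$. Choose $n,v_1,v_2$ as in Section 4, with suitable factors $\Gamma$. If $2n\le N$ and $\delta\ge\Gamma aq$, then each implementation satisfies $P(\widehat{\mathcal A}=\mathcal A^*)\ge3/4$.*

The lower bounds rest on the next inequality, which is not specific to variable selection. Write the whole data set of one machine as $X=(U,G)$. Under a reference law $P_0$, let $G\sim N(0,I_d)$ be independent of $U$. Consider finitely many laws $P_\omega$ with densities $L_\omega$ relative to $P_0$. Assume that $L_\omega$ is bounded away from zero and infinity, that it has a bounded continuous gradient in $G$, and that $E_0(L_\omega\mid U)=1$. Define

$$\mathbf M(U,G)=\operatorname{avg}_\omega\ \frac{\nabla L_\omega\nabla L_\omega^T}{L_\omega}.$$

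**Theorem 2.** *Let $P_\omega^\Pi$ be the law of the board and the public randomness when all $J$ machines receive independent data from $P_\omega$. For every protocol with $B$ bits and every $\Lambda>0$,*

$$\operatorname{avg}_\omega\mathrm{TV}^2(P_\omega^\Pi,P_0^\Pi)\le4\Lambda B+4Jd\,E_0\big[\|\mathbf M\|\,1\{\|\mathbf M\|>\Lambda\}\big],$$

*where $\|\cdot\|$ is the operator norm.*

It is essential that $\Lambda$ need only bound $\|\mathbf M\|$ with high probability. In example (2.1), the scores of the $m$ observations line up when the observations coincide. A uniform bound therefore cannot be better than order $ma^2/p$. For small $ma^2$ the typical size is about $a^2(1/p+m/p^s)$, which is the information per bit delivered by raw data and by tables.

Let $\delta^*$ be the infimum of those $\delta$ for which some protocol with $B$ bits has $P(\widehat{\mathcal A}=\mathcal A^*)\ge3/4$ under every law satisfying Conditions 1–3. Put $\gamma=(r-1-s/2)/(2r)$. The main result follows.

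**Theorem 3.** *For all $N,m,p$ and $B\ge b_0$,*

$$c\,\kappa^{-1}n_*^{-\gamma}\ \le\ \delta^*\ \le\ C\kappa^{C}n_*^{-\gamma}.$$

*For finite $r$, the factor $\kappa^C$ can be replaced by $\kappa$. For $r=\infty$, where $\gamma=1/2$, the same bounds hold if Condition 3 is stated with $\bar g_l$.*

If $m\le p^{s-1}$ or $B\le p^s$, the last term of (1.1) is redundant, and $n_*=\min\{N,\max\{m,B/p\}\}$. A scheme that sends $p$ numbers of $O(\kappa)$ bits per machine, as in [7], then has effective sample size at most of order $\max\{m,J\kappa\}$. With $J=m=\sqrt N$, it makes use of about $\sqrt N$ observations.

The lower bound holds for the known uniform design. It also holds for the weaker task of sure screening: below the stated rate, no protocol can reliably produce $p/2$ covariates that contain $\mathcal A^*$.

When one machine is optimal, the logarithmic gap can be closed.

**Theorem 4.** *Let $r<\infty$, $\varepsilon>0$ and $m\ge\kappa$. If $b_0\le B\le(pN)^{-\varepsilon}\min\{pm,\ p^sm^{s/(2r)}\}$, then*

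$$c_\varepsilon(\kappa/m)^\gamma\le\delta^*\le C(\kappa/m)^\gamma,$$

*and implementation (I) attains the upper bound.*

The signal in [7] is measured in $L^2$. Theorem 3 covers this choice for analytic kernels. For Sobolev kernels the rate changes, but one machine remains optimal over a polynomial range of budgets.

**Theorem 5.** *Let $r<\infty$. Define $\bar\delta^*$ like $\delta^*$, but for the uniform design and with $\bar g_l$ in Condition 3. Put $\bar\gamma=2(r-1)/(4r+s)$. If $b_0\le B\le\min\{pm^{(4r-s)/(4r+s)},\ p^s\}$, then*

$$c\,\kappa^{-1}m^{-\bar\gamma}\le\bar\delta^*\le C(\kappa/m)^{\bar\gamma}.$$

*In the same range, every estimator $\widehat F$ computed from the board has worst-case risk $E\int_0^1\|\widehat F_t-F_t\|_2^2dt\ge c\,\kappa^{-2}m^{-4r/(4r+s)}$ under Condition 1.*

Hence, in this range and up to logarithms, the usual estimation rate $N^{-2r/(2r+s)}$ requires $J\lesssim N^{s/(4r+2s)}$. This limit becomes stricter as $r$ grows. When the relevant coordinates are known, greater smoothness instead permits more machines [21].

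## 6. Applications

### 6.1. Streaming data

Consider an algorithm that makes $T$ passes over $N$ observations and keeps $b$ bits between consecutive observations.

**Corollary 1.** *Put $n_\delta=c(\kappa\delta)^{-1/\gamma}$ for a small constant $c$, and suppose that $n_\delta\ge1$. If the algorithm recovers $\mathcal A^*$ with probability at least $3/4$ under Conditions 1–3, then*

$$bT\ge\frac{n_\delta}{4N}\min\{pn_\delta,\ p^sn_\delta^{s/(2r)}\}.$$

Thus a nearly sample-optimal algorithm with few passes needs about enough memory for all the data or all the tables.

### 6.2. Detecting correlations

Let each observation $\sigma\in\{-1,1\}^p$ have law $2^{-p}(1+\rho\prod_{l\in S}\sigma_l)$, where $S$ is unknown and $|S|=s$.

**Corollary 2.** *Suppose that $0<\rho\le c/\kappa$, $m\rho^2\le c/\kappa$ and $N\ge C\rho^{-2}\log p$. The least number $B^*$ of bits needed to find $S$ with probability $3/4$ satisfies*

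$$c\,\kappa^{-1}\rho^{-2}\min\{p,\,p^s/m\}\le B^*\le C\kappa^2\rho^{-2}\min\{p,\,p^s/m\}.$$

For $s=2$ this is the binary problem of [9], now without the requirement that $\rho$ be polynomially small.

## 7. Summary

Up to logarithmic factors, the best distributed method for model-free sparse learning is to use one machine, to send raw data, or to send all interaction tables. Several questions remain open. The logarithmic factors are determined only in the range of Theorem 4. For Sobolev kernels with an $L^2$ signal, the rate is determined only in the range of Theorem 5. Finally, $s$ is fixed, and our procedure examines all $\binom ps$ subsets, so it establishes attainability but is not a fast algorithm.

## Appendix: Technical proofs

**Proof of Theorem 1.** *The transformed response.* The $\mathcal H_K$-valued Wiener integral $\int F_t\,dW_t$ has expected squared norm at most $R^2$. Its $l$-th derivative at $\mathbf x$ is centered Gaussian with variance $\int(\partial_lF_t(\mathbf x))^2dt$. By the stochastic Fubini theorem, it is the regression function of $W(1)-W(y)$ given $W$.

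For large $C_W$, the following therefore hold with probability at least $7/8$. No truncation occurs, and $f=E(z\mid\mathbf x,W)$ depends only on $\mathbf x_{\mathcal A^*}$. Moreover $\|f\|_K\le1$, and $\|\partial_lf\|_\infty\ge c\delta$ for all $l\in\mathcal A^*$. Fix such a $W$. The norm of $f$ is the same on every $s$-set containing $\mathcal A^*$.

*Two norm comparisons.* By Condition 2, the Gram matrix of the basis functions on a cell $\Delta$ has least eigenvalue at least $(2k)^{-s}/(RD)$. Also $|\partial_l\psi|\le qk^2$. Hence, for $g\in\mathcal V(S)$,

$$\sup_\Delta|g|+q^{-1}\sup_\Delta|\partial_lg|\le\Gamma D\max_{\psi\text{ on }\Delta}|E(g\psi)|.\tag{A.1}$$

By Lebesgue orthogonality, the absolute coefficients of $g$ sum to at most $\Gamma D\int|g|\,d\mathbf x$. Hence, for any integrable $h$,

$$|E(hg)|\le\Gamma D\max_{\psi\in\Psi(S)}|E(h\psi)|\int|g|\,d\mathbf x.\tag{A.2}$$

*Accuracy of the fits.* The averaged functions are $\psi\psi'$, $z\psi$ and $(z-\widehat f_S)\psi$. Each is bounded by $\Gamma$ and supported on a cell of probability at most $R/D$. Over all pairs $(S,S')$ there are at most $\Gamma p^{2s}D$ of them. Apply Bernstein's inequality to the first block, and then conditionally to the second. With probability at least $7/8$, all means are within $a/(\Gamma D)$ of their expectations, including rounding. The factor $\Gamma$ here can be made as large as needed by enlarging the one in $n$.

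On this event the empirical Gram matrices have least eigenvalue at least $1/(\Gamma D)$. All fitted coefficients are then at most $\Gamma$, and the normal equations give

$$|E[(f-\widehat f_S)\psi]|\le\Gamma a/D\qquad\text{for all }S\text{ and }\psi\in\Psi(S).\tag{A.3}$$

If $S\supseteq\mathcal A^*$, apply (A.1) to $f^\circ-\widehat f_S$ and use (2.2). This yields

$$\|f-\widehat f_S\|_\infty+q^{-1}\max_l\|\partial_l(f-\widehat f_S)\|_\infty\le\Gamma a.\tag{A.4}$$

For a suitable $v_1=\Gamma a/D$, such a set $S$ therefore wins every match $(S,S')$.

*The tournament.* Suppose that $S'\supseteq\mathcal A^*$ and that $S$ wins the match $(S,S')$. We claim that $S\supseteq\mathcal A^*$. Take $f^\circ\in\mathcal V(S')$ from (2.2) and put $h=f^\circ-\widehat f_S$. By (A.3) and the winning rule,

$$|E(h\psi)|\le\Gamma a/D\qquad\text{for all }\psi\in\Psi(S)\cup\Psi(S').$$

Let $\bar f$ be the Lebesgue average of $f^\circ$ over the coordinates in $S'\setminus S$. Then $h=h_1-h_2$, where $h_1=f^\circ-\bar f\in\mathcal V(S')$ and $h_2=\widehat f_S-\bar f\in\mathcal V(S)$.

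Fix a cell $\Delta_0$ of the coordinates $S\cap S'$, taken to be the whole cube if this set is empty. Let $\langle\cdot\rangle$ be the Lebesgue average over $\Delta_0$. Since $h_2$ does not involve $S'\setminus S$, we have $\langle h_1h_2\rangle=0$. Condition 2 and (A.2), applied with $g=h_i1_{\Delta_0}$, give

$$\langle h_1^2+h_2^2\rangle=\langle h^2\rangle\le\Gamma a\,\langle|h_1|+|h_2|\rangle .$$

Thus $\langle|h_2|\rangle\le\Gamma a$.

The average of $|h_2|$ is the same over every cell of $S'$ inside $\Delta_0$. For each $\psi$ on such a cell it follows that $|E(h_2\psi)|\le\Gamma a/D$, and hence that $|E(h_1\psi)|\le\Gamma a/D$. For $l\in S'\setminus S$ we have $\partial_lh_1=\partial_lf^\circ$, so (A.1) and (2.2) give $\|\partial_lf\|_\infty\le\Gamma aq$. By the assumption on $\delta$, such an $l$ is inactive. This proves the claim.

The winner of a match thus contains $\mathcal A^*$ whenever either player does, and so $\widehat S\supseteq\mathcal A^*$. Now (A.4) gives $\widehat{\mathcal A}=\mathcal A^*$ for a suitable $v_2=\Gamma aq$. ■

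**Proof of Theorem 2.** By conditioning on all the randomness and using convexity, we may assume that the protocol is deterministic. The inputs that produce a given board $\Pi$ form a rectangle $A_1\times\dots\times A_J$. Put $I_j=E_0\log(1/P_0(A_j))$. Then $\sum_jI_j$ is the entropy of $\Pi$, so

$$\sum_jI_j\le B\log2.$$

Also $dP_\omega^\Pi/dP_0^\Pi=\prod_jr_{j\omega}$, where $r_{j\omega}=E_0(L_\omega(X_j)\mid\Pi)$.

*One machine.* Fix $j$, write $X_j=(U,G)$, and let $G'$ be an independent standard Gaussian vector. For $\theta\in[0,\pi/2]$ put

$$G_\theta=G\sin\theta+G'\cos\theta,\qquad \dot G_\theta=G\cos\theta-G'\sin\theta,\qquad \mu_\theta=E_0(\dot G_\theta\mid U,G_\theta,\Pi).$$

The vectors $G_\theta$ and $\dot G_\theta$ are standard Gaussian, and are independent of each other and of $U$.

If $Z$ is standard Gaussian and $A$ is an event, Jensen's inequality gives $e^{u^TE(Z|A)}\le e^{|u|^2/2}/P(A)$ for every $u$. Hence $|E(Z\mid A)|^2\le2\log(1/P(A))$. Apply this conditionally on $(U,G_\theta)$, for a fixed board, with $\zeta=P_0(X_j\in A_j\mid U,G_\theta)$. It gives $|\mu_\theta|^2\le2\log(1/\zeta)$. Since $E_0(1/\zeta\mid X_j\in A_j)\le1/P_0(A_j)$, another use of Jensen's inequality gives $E_0|\mu_\theta|^2\le2I_j$.

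Write $\tau=E_0[\|\mathbf M\|1\{\|\mathbf M\|>\Lambda\}]$. On the event $\|\mathbf M(U,G_\theta)\|>\Lambda$, use instead the bound $|\mu_\theta|^2\le E_0(|\dot G_\theta|^2\mid U,G_\theta,\Pi)$. We obtain

$$E_0[\mu_\theta^T\mathbf M(U,G_\theta)\mu_\theta]\le2\Lambda I_j+d\tau .$$

Now let $r_\omega(\theta)=E_0(L_\omega(U,G_\theta)\mid\Pi)$. Then $r_\omega(0)=1$, $r_\omega(\pi/2)=r_{j\omega}$, and $r_\omega'(\theta)=E_0(\mu_\theta^T\nabla L_\omega\mid\Pi)$. By the Cauchy–Schwarz inequality,

$$\Big(\frac d{d\theta}\sqrt{r_\omega}\Big)^2=\frac{(r_\omega')^2}{4r_\omega}\le\frac14E_0\Big[\frac{(\mu_\theta^T\nabla L_\omega)^2}{L_\omega}\,\Big|\,\Pi\Big].$$

Integrating in $\theta$, averaging over $\omega$ and summing over $j$ gives

$$\operatorname{avg}_\omega\sum_jE_0(\sqrt{r_{j\omega}}-1)^2\le\frac{\pi^2}{16}(2\Lambda B\log2+Jd\tau)\le\Lambda B+Jd\tau.\tag{A.5}$$

*All machines.* We recall the argument of [13]. Fix $\omega$. For a set $V$ of machines put $e_V=\prod_{j\in V}\sqrt{r_{j\omega}}$, which is a unit vector in $L^2(P_0^\Pi)$. For disjoint $V,V'$ we have $\|e_{V\cup V'}-1\|=\|e_V-e_{V'}\|$.

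Start from the singletons, adding empty sets until their number is a power of two. For any $t$ sets,

$$\sum_{i<i'}\|e_{V_i}-e_{V_{i'}}\|^2\le t\sum_i\|e_{V_i}-1\|^2 .$$

A uniformly random perfect matching contains each pair with probability $1/(t-1)$. Merging along some matching therefore multiplies $\sum_i\|e_{V_i}-1\|^2$ by at most $t/(t-1)$. Repeat until one set remains. Since $\prod_{i\ge1}(1-2^{-i})^{-1}<4$,

$$\mathrm{TV}^2(P_\omega^\Pi,P_0^\Pi)\le\|e_{\{1,\dots,J\}}-1\|^2\le4\sum_jE_0(\sqrt{r_{j\omega}}-1)^2 .$$

Together with (A.5), this proves the theorem. ■

We next construct the alternatives. Fix a nonzero $\phi\in C^1[0,1]$ with $|\phi|\le1$ and $\int\phi=0$, extended by zero. Constants may depend on $\phi$. For $|S|=s$ and $\mathbf c\in\{0,\dots,q-1\}^S$, put

$$\chi_{S,\mathbf c}(\mathbf x)=\prod_{l\in S}\phi(qx_l-c_l).$$

Under $P_0$, let $(\mathbf x,y)$ be uniform, and let $v=v(y)\in[-1,1]$. In the *one-bump family*, $\omega=(S,\mathbf c)$ and an observation has density $1+av\chi_\omega$, where $|a|\le1/2$. We always assume $q\le N$ and write $\lambda=ma^2/D$.

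Represent $x_{il}=(u_{il}+\Phi(G_{il}))/q$, where $\Phi$ is the normal distribution function and $u_{il}$ is uniform on $\{0,\dots,q-1\}$. Let $U$ collect the $u_{il}$ and the $y_i$. Then

$$\chi_\omega(\mathbf x_i)=1\{u_{iS}=\mathbf c\}\prod_{l\in S}\phi(\Phi(G_{il})),$$

and Theorem 2 applies with $d=mp$. Let $\mathbf H$ be the matrix with columns $\nabla\log L_\omega$.

**Lemma 1.** *For $w\ge1$, with $P_0$-probability at least $1-p^sDe^{-w}$,*

$$\|\mathbf H\|^2\le C\{\lambda+(\lambda+w)a^2p^{s-1}\}.$$

**Proof of Lemma 1.** Split $\mathbf H$ into independent blocks $\mathbf H_i$ of $p$ rows, one for each observation. The columns of $\mathbf H_i$ are $av_i\nabla\chi_\omega/(1+av_i\chi_\omega)$.

For each $l$, at most $p^{s-1}$ pairs $\omega=(S,\mathbf c)$ have $l\in S$ and $u_{iS}=\mathbf c$. By Cauchy–Schwarz, any matrix $\mathbf A$ with $|A_{l\omega}|\le t\,1\{l\in S,u_{iS}=\mathbf c\}$ therefore satisfies

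$$|\mathbf A\beta|^2\le st^2p^{s-1}\sum_\omega\beta_\omega^2\,1\{u_{iS}=\mathbf c\}.\tag{A.6}$$

In particular, $\|\mathbf H_i\|^2\le Ca^2p^{s-1}$.

Write $\mathbf H_i=\mathbf H_i'+\mathbf H_i''$, where $\mathbf H_i'$ has columns $av_i\nabla\chi_\omega$. Applying (A.6) with $t=Ca^2$ gives $E_0|\mathbf H_i''\beta|^2\le Ca^4p^{s-1}|\beta|^2/D$.

Distinct columns of $\mathbf H_i'$ are orthogonal in expectation. Indeed, if $S=S'$, their cells are disjoint. If $S\ne S'$, only the rows in $S\cap S'$ contribute, and each product contains an independent centered factor $\phi(\Phi(G_{il}))$ with $l\in S\setminus S'$. Thus $E_0|\mathbf H_i'\beta|^2\le Ca^2|\beta|^2/D$, and

$$\Big\|\sum_iE_0\mathbf H_i^T\mathbf H_i\Big\|\le C\lambda(1+a^2p^{s-1}).$$

The matrix Chernoff inequality [20, Theorem 1.1] implies the following. If $Y_i$ are independent positive semidefinite $M\times M$ matrices with $\|Y_i\|\le t_0$, then $P(\|\sum Y_i\|\ge t)\le Me^{-t/t_0}$ for all $t\ge e^2\|\sum EY_i\|$. Apply this to $Y_i=\mathbf H_i^T\mathbf H_i$, with $M\le p^sD$. ■

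Say that a protocol *screens* a family if, under each member, it outputs with probability at least $3/4$ a set of at most $p/2$ indices that contains $S$. Exact recovery of $S$ implies screening.

**Lemma 2.** *Consider a family as in Theorem 2 in which every $S$ occurs equally often. Suppose that $|\nabla\log L_\omega|^2\le Cm$ and $E_0(\operatorname{avg}_\omega L_\omega)^2\le e^\kappa$. Let $w=\lceil C_0\kappa\rceil$ with $C_0$ large. If $P_0(\|\mathbf M\|>\Lambda)\le6p^sDe^{-w}$, then screening requires $\Lambda B\ge1/128$.*

**Proof of Lemma 2.** A set of at most $p/2$ indices contains at most half of all the sets $S$. Screening therefore forces $\operatorname{avg}_\omega\mathrm{TV}\ge1/4$. Theorem 2 then gives $\Lambda B+Jd\tau\ge1/64$.

Since $\|\mathbf M\|\le Cm\operatorname{avg}_\omega L_\omega$ and $p^sD\le e^{s\kappa}$, the Cauchy–Schwarz inequality gives

$$Jd\tau\le CpN^2e^{((s+1)\kappa-w)/2}.$$

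This is at most $1/128$ when $C_0$ is large. ■

From now on $w$ has this value.

**Lemma 3.** *If $0<a\le1/2$ and $\lambda\le\kappa$, then screening the one-bump family requires*

$$B\ge\frac c\kappa\,e^{-C(\sqrt{\lambda\kappa}+a\kappa)}\,\frac D{a^2}\min\Big\{p,\ \frac{p^sD}m\Big\}.$$

**Proof of Lemma 3.** We have $\log L_\omega\le\sum_iav_i\chi_\omega(\mathbf x_i)$. The summands are centered and bounded by $a$, with total variance at most $\lambda$. By Bernstein's inequality, $\max_\omega\log L_\omega\le\sqrt{2\lambda w}+aw$ outside an event of probability at most $p^sDe^{-w}$.

There are at least $cp^sD$ alternatives, so $\|\mathbf M\|\le C(p^sD)^{-1}\|\mathbf H\|^2\max_\omega L_\omega$. By Lemma 1 we may take

$$\Lambda=C\kappa\,e^{C(\sqrt{\lambda\kappa}+a\kappa)}\,\frac{a^2}D\Big(\frac1p+\frac m{p^sD}\Big).$$

Finally, $|\nabla\log L_\omega|^2\le Cm$ and $E_0L_\omega^2\le e^\lambda$, so Lemma 2 applies. ■

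**Proof of Theorem 3.** *Upper bound.* Use the tuning in Section 4.2. If it gives $q=0$ or $a>1$, the claimed upper bound exceeds the largest value of $g_l$ allowed by Condition 1, and we return the empty set.

Otherwise, the tuning gives $e(q,k)\le a$, $D\le n_*^{s/(2r)}$ and $n\le n_*/(\Gamma\kappa)$, with $\Gamma$ as large as needed. In particular $2n\le n_*\le N$. If $2n\le m$, use (I). If not, then $n_*>m$, so either $n_*\le B/p$ or $n_*^{1+s/(2r)}\le mB/p^s$. By (4.1), implementation (II) fits the budget in the first case and (III) fits it in the second.

Theorem 1 now gives $\delta^*\le\Gamma aq$. For finite $r$ this is at most $C(\kappa^2/n_*)^\gamma\le C\kappa n_*^{-\gamma}$. For $r=\infty$ it is at most $C\kappa^Cn_*^{-1/2}$. Since $\bar g_l\le g_l$, the bound also holds when Condition 3 uses $\bar g_l$.

*Lower bound.* Take $v=\cos(\pi y)$. The design is then uniform, and

$$F_t(\mathbf x)=t+a\chi_\omega(\mathbf x)\sin(\pi t)/\pi.$$

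Let $\eta$ be a small constant. For finite $r$, take $\phi$ smooth with compact support in $(0,1)$, and set

$$q=\lceil n_*^{1/(2r)}\rceil,\qquad a=\eta\kappa^{-1}q^{s/2-r}.$$

Here $\|\chi_\omega\|_K\le Cq^{r-s/2}$. For $r=\infty$, take $\phi(t)=2t-1$, $q=1$ and $a=\eta\kappa^{-1}n_*^{-1/2}$.

In both cases Conditions 1 and 2 hold and $\mathcal A^*=S$. For $l\in S$ we have $g_l\ge caq\ge c\eta\kappa^{-1}n_*^{-\gamma}$, and the same is true of $\bar g_l$ when $r=\infty$. Moreover,

$$D/a^2\ge\kappa^2n_*/\eta^2,\qquad D\ge n_*^{s/(2r)}.$$

If $n_*=N$, the chi-square divergence of the entire sample from $P_0$ is at most $e^{Na^2/D}-1\le e^{\eta^2}-1$. The total variation distance is then below $1/4$, so screening is impossible.

If $n_*<N$, then (1.1) gives $B\le n_*\min\{p,p^sD/m\}$. Since $m\le n_*$, we also have $\lambda\le\eta^2/\kappa^2$, and $a\kappa\le\eta$. By Lemma 3, screening requires

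$$B\ge c\,\eta^{-2}\kappa\,n_*\min\{p,p^sD/m\}.$$

This is a contradiction for small $\eta$. ■

**Proof of Theorem 4.** For the upper bound, use (I) with $q=\lfloor(cm/\kappa)^{1/(2r)}\rfloor$, treating $q=0$ as above.

For the lower bound, use the preceding family with $q=\lceil(m/\kappa)^{1/(2r)}\rceil$ and $a=\eta q^{s/2-r}$. Its signal is at least $c\eta(\kappa/m)^\gamma$, and $\lambda\le\eta^2\kappa$. By Lemma 3, screening requires

$$B\ge c\,\eta^{-2}\kappa^{-3}e^{-C\eta\kappa}\min\{pm,\ p^sm^{s/(2r)}\}.$$

Choose $\eta$ with $C\eta\le\varepsilon/2$. The quantity $\kappa^{-3}e^{\varepsilon\kappa/2}$ is bounded below by a positive constant depending on $\varepsilon$. Decreasing $\eta$ further therefore contradicts the assumption on $B$. ■

**Proof of Theorem 5.** *Lower bound.* Keep $v=\cos(\pi y)$ and the compactly supported $\phi$. Put $q=\lceil m^{2/(4r+s)}\rceil$ and $a=\eta\kappa^{-1}q^{-r}$. For $\omega=(S,\xi)$ with $\xi\in\{-1,1\}^D$, use the density

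$$1+av\sum_{\mathbf c}\xi_{\mathbf c}\chi_{S,\mathbf c}.$$

For small $\eta$, Condition 1 holds and $\bar g_l\ge caq\ge c\eta\kappa^{-1}m^{-\bar\gamma}$ for $l\in S$. We also have $wa\le1$ and $ma^2w^2\le\sqrt D$.

Put $\bar L_S=\operatorname{avg}_\xi L_{S,\xi}$. Expanding with $w$ independent copies $\xi^1,\dots,\xi^w$ gives

$$E_0\bar L_S^w=E\Big(1+\frac1D\sum_{\mathbf c}Y_{\mathbf c}\Big)^m,\qquad Y_{\mathbf c}=\sum_{V\subseteq\{1,\dots,w\},\,|V|\ge2}a^{|V|}t_{|V|}\prod_{i\in V}\xi^i_{\mathbf c},$$

where $t_i=E_0(v^i)(\int\phi^i)^s\in[-1,1]$. The $Y_{\mathbf c}$ are independent, centered and bounded by $w^2a^2$. Hoeffding's lemma gives

$$E_0\bar L_S^w\le\exp\{m^2w^4a^4/(2D)\}\le e^{1/2}.$$

Hence $P_0(\bar L_S>e)\le2e^{-w}$, and the moment assumption of Lemma 2 holds. Its gradient assumption holds because each observation lies in one cell of $S$.

Under weights proportional to $L_{S,\xi}$, the signs $\xi_{\mathbf c}$ are independent with means

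$$\widehat\xi_{S,\mathbf c}=\tanh\Big(\sum_i\operatorname{artanh}(av_i\chi_{S,\mathbf c}(\mathbf x_i))\Big).$$

Apply Hoeffding's inequality to the signs of the $v_i$, conditionally on the $\mathbf x_i$ and $|v_i|$. It gives $\widehat\xi_{S,\mathbf c}^2\le Cwa^2\#\{i:u_{iS}=\mathbf c\}$ with probability at least $1-2e^{-w}$. Thus $\max_S|\widehat\xi_S|^2\le Cwma^2$ outside an event of probability at most $2p^sDe^{-w}$.

Let $\mathbf H^\pm$ be the matrices of Lemma 1 for the amplitudes $\pm a$, with columns $h^\pm_{S,\mathbf c}$. Then

$$\nabla\log L_{S,\xi}=\frac12\sum_{\mathbf c}\xi_{\mathbf c}(h^+_{S,\mathbf c}-h^-_{S,\mathbf c})+h_S,\qquad h_S=\frac12\sum_{\mathbf c}(h^+_{S,\mathbf c}+h^-_{S,\mathbf c}).$$

The entries of $h_S$ are at most $Ca^2$ in absolute value and vanish for covariates outside $S$. Hence $\|\operatorname{avg}_Sh_Sh_S^T\|\le Cma^4/p$. The weighted second moment matrix of $\xi$ has norm at most $1+|\widehat\xi_S|^2$. Consequently,

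$$\|\mathbf M\|\le C\max_S\bar L_S\,\Big\{\big(1+\max_S|\widehat\xi_S|^2\big)\frac{\|\mathbf H^+\|^2+\|\mathbf H^-\|^2}{p^s}+\frac{ma^4}p\Big\}.$$

By Lemma 1, we may apply Lemma 2 with

$$\Lambda=C\kappa^2\sqrt D\,a^2\Big(\frac1p+\frac m{p^sD}\Big)\le C\eta^2\Big(\frac1{pm^{(4r-s)/(4r+s)}}+\frac1{p^s}\Big).$$

Then $\Lambda B\le C\eta^2$, so screening is impossible for small $\eta$.

The proof of Lemma 2 also shows that some alternative has $\mathrm{TV}(P_\omega^\Pi,P_0^\Pi)<1/4$. Its conditional distribution function is at $L^2$ distance at least $ca$ from that of $P_0$. The two-point argument gives estimation risk at least $ca^2$, as claimed.

*Upper bound.* One machine divides its sample into $\lceil C\kappa\rceil$ pairs of batches of a common size $n$, as large as possible. If $n=0$ the claim is trivial. Otherwise take $k=r$ and $q=\lfloor n^{2/(4r+s)}\rfloor$, so that $\sqrt D/n\le q^{-2r}$.

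For $l\in S$, let $\boldsymbol\psi$ be an orthonormal basis of the functions in $\mathcal V(S)$ that integrate to zero over $x_l$. Put

$$Z=1\{y\le\cdot\}\otimes\boldsymbol\psi(\mathbf x),\qquad \vartheta_{S,l}=\|EZ\|^2,$$

where the first factor of $Z$ lies in $L^2[0,1]$. If $l$ is inactive, then $\vartheta_{S,l}=0$.

If $l\in\mathcal A^*\subseteq S$, then $\vartheta_{S,l}$ is the squared norm of the projection of $F-\int F\,dx_l$ onto $\mathcal V(S)$. The projection error is at most $Cq^{-r}$ [6]. The interpolation inequality $\|\partial_lf\|_2\le C(q\|f\|_2+q^{1-r}\|f\|_K)$ [2] therefore gives

$$\bar g_l\le C\big(q\sqrt{\vartheta_{S,l}}+q^{1-r}\big).$$

The covariance operator of $Z$ has norm at most one and trace at most $CD$. The inner product of two batch means is thus unbiased for $\vartheta_{S,l}$, with variance at most $2\vartheta_{S,l}/n+CD/n^2$. Take the median over the pairs of batches. By Chebyshev's and Hoeffding's inequalities, with probability at least $3/4$ all these medians have error at most $\vartheta_{S,l}/2+C_1q^{-2r}$.

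Select $l$ if one of its medians exceeds $C_1q^{-2r}$. This recovers $\mathcal A^*$ whenever $\delta\ge Cq^{1-r}$, and $q^{1-r}\le C(\kappa/m)^{\bar\gamma}$. ■

**Proof of Corollary 1.** By Theorem 3 and the choice of $c$, any successful protocol with at most $2N$ observations has $n_*>n_\delta$. In particular $N>n_\delta$.

Split the stream among $J=\lceil N/m\rceil\le4N/n_\delta$ machines with $m=\lfloor n_\delta\rfloor$, padding the last machine with unused observations. Passing the memory from each machine to the next gives a protocol with $B=bTJ$. Since $n_*>n_\delta\ge m$, formula (1.1) forces $B\ge\min\{pn_\delta,\,p^sn_\delta^{s/(2r)}\}$. ■

**Proof of Corollary 2.** In the one-bump family take $q=1$, $v\equiv1$, $\phi(t)=2t-1$ and $a=2^s\rho$. The signs $\sigma_l=\operatorname{sign}(2x_l-1)$ have the required law, so Lemma 3 gives the lower bound.

For the upper bound, Hoeffding's inequality shows that $n=\lceil C\rho^{-2}\log p\rceil$ observations identify $S$ as the set with the largest empirical product moment. Sending them takes $np$ bits. Alternatively, $\lceil n/m\rceil$ machines can send all their product sums, using at most $p^s\lceil\log_2(m+1)\rceil$ bits each. ■
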